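\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{Completing the canonical form of nonlinear programming problems
whose rank jumps by one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that if the rank of the Jacobian of analytic constraints increases
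by at most one near a point, then the degenerate constraints in Mascarenhas'
canonical form depend on the degenerate variables through a single scalar
function. This extends the factorization given by the Constant Rank Theorem
to all analytic maps whose rank jumps by one. When the rank jumps by two, no
bounded number of functions suffices. For smooth constraints, we determine
exactly which Hessians guarantee the factorization.
\end{abstract}

\section{Introduction}
Consider the nonlinear programming problem
\begin{equation}\label{nlp}
\begin{array}{ll}
\mathrm{minimize} & f(x)\\
\mathrm{subject\ to} & h(x)=0\in\R^{m},\\
 & g(x)\le 0\in\R^{r+p}
\end{array}
\end{equation}
near the point $0\in\R^n$, at which every constraint is active. Write
$F:=(h,g)$, and suppose that $Dh(0)$ has rank $m$ and $DF(0)$ has rank
$d:=m+r$. Mascarenhas \cite{M} observed that, by reordering the inequalities
and taking $d$ of the constraints as coordinates $u=(y,z)$, one can bring
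the constraints to the canonical form
\begin{equation}\label{canon}
y=0\in\R^m,\qquad z\le 0\in\R^r,\qquad c(u,w)\le 0\in\R^p.
\end{equation}
Here $w\in\R^k$, with $k:=n-d$, collects the remaining coordinates,
$c(0)=0$ and $D_wc(0)=0$. The change of variables is as regular as the data.
All the degeneracy is now in the function $c$, and
\[
\rank DF=d+\rank D_wc .
\]

\begin{definition}[Rank jump]
We say that the rank of a map $F$ jumps by at most $j$ at $0$ if
$\rank DF(x)\le\rank DF(0)+j$ for all $x$ near $0$.
\end{definition}

If the rank does not jump then $c$ does not depend on $w$, and this is the
Constant Rank Theorem. Andreani, Mart\'{\i}nez and Schuverdt \cite{AMS}
conjectured that, when it jumps by at most one, a local minimizer satisfying
the Mangasarian--Fromovitz condition has a Lagrange multiplier for which the
Hessian of the Lagrangian is positive semidefinite on $\ker DF(0)$. The
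conjecture was proved in \cite{M}, and was recently extended to a weaker
constraint qualification in \cite{AHRS}. The proof in \cite{M} extracts one
fact from the rank hypothesis: the Hessians $\nabla^2_{ww}c_\ell(0)$ are all
multiples of one matrix $H$.

This fact concerns one point and one order of differentiation, and it leaves
the function $c$ undescribed. We ask whether it comes from an exact
identity: does $c$ depend on $w$ only through one scalar function? For
analytic data it does.

\begin{theorem}[The Factorization Theorem]\label{thmMain}
Let $\K$ be $\R$ or $\CC$, let $F:(\K^n,0)\to(\K^q,0)$ be the germ of an
analytic map and let $d:=\rank DF(0)$. The rank of $F$ jumps by at most one
at $0$ if and only if $F=\Phi\circ\Psi$ for analytic germs
\[
\Psi:(\K^n,0)\to(\K^{d+1},0)\qquad\text{and}\qquad
\Phi:(\K^{d+1},0)\to(\K^q,0).
\]
For analytic constraints in the form \eqref{canon}, this happens if and only
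if, near $0$,
\begin{equation}\label{factor}
c(u,w)=\varphi\bigl(u,\psi(u,w)\bigr)
\end{equation}
for an analytic scalar function $\psi$ with $\psi(u,0)=0$ and an analytic
map $\varphi$.
\end{theorem}

No constraint qualification is needed, and nothing is assumed about $H$,
which may be zero. Whatever $n$ is, the feasible set is locally the preimage
under $\Psi=(u,\psi)$ of the feasible set of a system in $d+1$ variables.

The theorem also explains what the hypothesis of the conjecture means. Two
cases of the conjecture were known before \cite{M}: the one in which the
rank of $DF(0)$ is the number of its rows minus one \cite{BT}, and the one
in which it is the number of its columns minus one
\cite[Theorem 3.1]{BHRV}. Now $D\Psi(0)$ misses full row rank by at most
one, and $D\Phi(0)$ misses full column rank by at most one. Therefore, every
analytic map covered by the conjecture is a composition of maps of these two
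kinds.

The closest earlier results come from singularity theory. Mattei and Moussu
\cite{MM} proved that holomorphic germs with proportional differentials are
functions of a single germ. This is the case $d=0$ of Theorem \ref{thmMain},
which the Mangasarian--Fromovitz condition excludes; for its polynomial
counterpart see Zaks \cite{Z}. Moussu and Tougeron \cite{MT} and Malgrange
\cite{Ma} proved that if the critical set of a holomorphic germ $\Psi$ has
codimension at least two, then every germ whose differential is linearly
dependent on those of the components of $\Psi$ is a function of $\Psi$. This
gives \eqref{factor}, with $\psi$ equal to one of the $c_\ell$, when $H$ has
rank at least two. To our knowledge, the statement with an arbitrary $d$ and
no condition on the critical set is new.

The example
\[
c_1=u\,T,\qquad c_2=u\,T e^{T},\qquad T:=w_1^2w_2^3,
\]
with one variable $u$, shows what a general proof has to overcome. The
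critical set of $(u,T)$ has codimension one. The function $c$ vanishes on
the slice $u=0$, so the theorem of Mattei and Moussu says nothing there.
Finally, $(u,c)$ is Osgood's map composed with $(u,T)$, and its components
satisfy no analytic or formal relation \cite[Example 1.16]{BCR}. Hence
neither $c_1$ nor $c_2$ can serve as $\psi$, and there is no analytic set of
dimension $d+1$ containing the image which we could normalize. We will
construct $\psi$ from its logarithmic derivative, using the
Ohsawa--Takegoshi extension theorem. Extension from a section was used in a
similar spirit by Ohsawa \cite{O}, to find a coordinate on a Stein family of
complex lines.

In Section \ref{secFirst} we identify the function $\psi$ and put it in
general position. In Section \ref{secProof} we prove Theorem \ref{thmMain}.
In Section \ref{secLimits} we examine its two hypotheses: with a jump of two
the number of functions required is unbounded, and for $C^\infty$ data with
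$k\ge2$ the matrix $H$ guarantees \eqref{factor} exactly when it is definite
or has at least two eigenvalues of each sign. Two auxiliary lemmas are
proved in the appendix.

\section{First integrals}\label{secFirst}
Let $\cO:=\K\{u,w\}$ and $\cB:=\K\{u\}$ be the rings of convergent power
series in $(u,w)\in\K^d\times\K^k$ and in $u$. Both have unique
factorization, and setting $w=0$ shows that an irreducible element of $\cB$
remains irreducible in $\cO$. We write $\partial_i:=\partial/\partial w_i$
and $d_w\gamma:=\sum_i\partial_i\gamma\,dw_i$. The order $\ord\gamma$ is the
least total degree, in $(u,w)$, of a monomial of $\gamma$.

Given $c_1\in\cO$ with $d_wc_1\neq0$, define
\[
\cR:=\{\gamma\in\cO:\ d_w\gamma\wedge d_wc_1=0\}
\qquad\text{and}\qquad
\cI:=\{\gamma\in\cR:\ \gamma(u,0)=0\}.
\]
We call the elements of $\cR$ \emph{first integrals}. They form a ring,
$\cR=\cB\oplus\cI$, and $\cR$ does not change if we replace $c_1$ by another
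element of $\cR\setminus\cB$. By the quotient rule,
\begin{equation}\label{quot}
\gamma\in\cO,\quad \theta\in\cR\setminus\{0\},\quad \gamma\theta\in\cR
\qquad\Longrightarrow\qquad\gamma\in\cR .
\end{equation}
The next theorem is a more precise version of Theorem \ref{thmMain}.

\begin{theorem}[The Generator]\label{thmGen}
If $\psi$ is a nonzero element of $\cI$ of least order, then every
$\gamma\in\cR$ has the form $\gamma=\varphi(u,\psi)$ with
$\varphi\in\K\{u,t\}$.
\end{theorem}

To deduce Theorem \ref{thmMain}, take as coordinates $u$ some $d$ components
of $F$ with independent differentials at $0$, so that $F=(u,c)$, and suppose
that $\rank D_wc\le1$. If $c$ does not depend on $w$, take $\psi=0$.
Otherwise we can assume that $d_wc_1\ne0$. All the $c_\ell$ are then first
integrals, and Theorem \ref{thmGen} gives \eqref{factor}. Thus
$F=\Phi\circ\Psi$ for $\Psi:=(u,\psi)$ and $\Phi(u,t):=(u,\varphi(u,t))$.
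The converse follows from the chain rule.

Theorem \ref{thmGen} also shows that this $\psi$ is canonical. Two nonzero
elements of $\cI$ of least order are functions of $u$ and of each other, so
they differ by an invertible change of the variable $t$ depending on $u$.

The rest of this section reduces Theorem \ref{thmGen} to a convenient case.
We can assume that $\K=\CC$. Indeed, when $c_1$ is real the complex version
of $\cI$ consists of the series $\gamma_1+\sqrt{-1}\,\gamma_2$ with
$\gamma_1,\gamma_2$ in the real version. Hence $\psi$ still has least order,
and for real $\gamma$ we can replace the coefficients of $\varphi$ by their
real parts. We can also assume that $d\ge1$. If $d=0$, add a variable $u_1$
on which $c_1$ does not depend. The elements of the new $\cI$ are series in
$u_1$ with coefficients in the old one, so $\psi$ still has least order, and
at the end we set $u_1=0$.

\begin{lemma}[General position]\label{lemPos}
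It suffices to prove Theorem \ref{thmGen} when $\K=\CC$, $d\ge1$ and
\begin{enumerate}
\item[(i)] $a(u):=\partial_1\psi(u,0)$ is not identically zero;
\item[(ii)] no irreducible factor of $\psi$ divides all of
$\partial_1\psi,\dots,\partial_k\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Renumber the $w_i$ so that $\partial_1\psi\ne0$, and let $p_1,\dots,p_s$ be
the common irreducible factors of the $\partial_i\psi$, if any. We claim
that no $p_j$ divides a nonzero element of $\cB$. Otherwise we could
multiply $p_j$ by a unit so that $p_j\in\cB$. It would then divide
\[
\psi(u,w)=\int_0^1\sum_i w_i\,\partial_i\psi(u,\tau w)\,d\tau ,
\]
and by \eqref{quot} $\psi/p_j$ would be an element of $\cI$ of smaller
order.

Consequently, for each $j$ there is at most one $b_j\in\cB$ such that $p_j$
divides $\psi-b_j$. Put $b_j:=0$ if there is none. The series
\[
E:=\partial_1\psi\cdot\prod_j(\psi-b_j)
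 =\sum E_{\alpha\beta}\,u^\alpha w^\beta
\]
is not zero. For $v\in\CC^k$, the coefficient of $u^\delta$ in $E(u,u_1v)$
is the polynomial $\sum E_{\alpha\beta}v^\beta$, summed over
$\alpha+(|\beta|,0,\dots,0)=\delta$. Each $\beta$ occurs at most once in
this sum, so one of these polynomials is not zero, and we can choose $v$
with $E(u,u_1v)\not\equiv0$. Then $b(u):=\psi(u,u_1v)$ differs from every
$b_j$, and no $p_j$ divides $\psi-b$.

We now replace $w$ by the new variable $w-u_1v$, and $\psi$ by $\psi-b$. The
operators $\partial_i$, the ring $\cR$ and the orders of series do not
change. The new $\psi$ belongs to the new $\cI$ and satisfies (i) and (ii).
To see that it has least order, note that
$\ord\gamma=1+\min_i\ord\partial_i\gamma$ for every nonzero $\gamma$ with
$\gamma(u,0)=0$. Therefore, in either coordinate system, an element of $\cI$
has least order exactly when it minimizes $\min_i\ord\partial_i\gamma$ over
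$\gamma\in\cR\setminus\cB$, and this property is preserved. Finally,
$b(0)=0$, so the convergent series in $(u,\psi-b)$ are the convergent series
in $(u,\psi)$.
\end{proof}

Condition (ii) implies that $\psi$ has no repeated factors. It also implies
that no irreducible factor of $\psi$ divides $a$: up to a unit such a factor
would belong to $\cB$, and then it would divide every $\partial_i\psi$.

\section{A proof of the Factorization Theorem}\label{secProof}
We use three classical theorems. A Riemann domain over $\CC^s$ is a
connected complex manifold together with a local biholomorphism into
$\CC^s$, called its projection.

\begin{known}[The envelope of holomorphy, {\cite[Section 5.4]{H}}]
\label{thmEnv}
If the holomorphic functions on a Riemann domain $\Omega$ separate its
points, then $\Omega$ is an open subset of a Stein Riemann domain
$\widetilde\Omega$, whose projection extends that of $\Omega$, such that
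every holomorphic function on $\Omega$ extends holomorphically to
$\widetilde\Omega$.
\end{known}

\begin{known}[Ohsawa and Takegoshi, \cite{OT}]\label{thmOT}
Let $\Omega$ be a Stein manifold of dimension $d+1$ and let $t$ be a bounded
holomorphic function on $\Omega$ with $dt\neq0$ at every point of
$Y:=t^{-1}(0)$. For every square integrable holomorphic $d$-form $\omega$ on
$Y$ there is a square integrable holomorphic $(d+1)$-form on $\Omega$ which
equals $\omega\wedge dt$ at the points of $Y$.
\end{known}

\begin{known}[Gabrielov, Eakin and Harris, {\cite{EH}, \cite[Theorem 1.6]{BCR}}]
\label{thmEH}
Let $\Psi:(\CC^n,0)\to(\CC^s,0)$ be a holomorphic germ of generic rank $s$.
If $\varphi$ is a formal power series and $\varphi\circ\Psi$ converges, then
$\varphi$ converges.
\end{known}

It is important for us that $Y$ need not be connected in Theorem
\ref{thmOT}. The heart of the proof is the following lemma.

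\begin{lemma}[Common factors]\label{lemCommon}
Let $\K=\CC$ and $d\geq1$. If $\psi\in\cI$ satisfies (i) and (ii) and
$\gamma\in\cI$, then some $\theta\in\cI$ divides both $\psi$ and $\gamma$ in
$\cO$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thmGen}]
We work under the assumptions of Lemma \ref{lemPos}. Given $\gamma\in\cI$,
take $\theta$ from Lemma \ref{lemCommon}. Since $\theta$ divides $\psi$ and
$\ord\theta\ge\ord\psi$, the quotient $\psi/\theta$ is a unit. Hence $\psi$
divides $\gamma$, and \eqref{quot} gives $\cR=\cB+\psi\cR$. Iterating this
identity we find, for each $\gamma\in\cR$, a sequence $b_0,b_1,\ldots$ in
$\cB$ such that
\[
\gamma-\sum_{j<N}b_j\psi^j\in\psi^N\cR\qquad\text{for all }N .
\]
Since $\psi(0)=0$, we have $\gamma=\varphi(u,\psi)$ for the formal series
$\varphi:=\sum_jb_j(u)t^j$. The map $(u,\psi)$ has generic rank $d+1$, and
$\varphi$ converges by Theorem \ref{thmEH}.
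\end{proof}

It is easy to find a common factor of $\psi$ and $\gamma$. The difficulty is
to multiply it by a unit so that it becomes a first integral. For this we
need one more standard fact, whose proof is in the appendix.

\begin{lemma}[Counting zeros]\label{lemZeros}
If $E(\xi,\tau)$ is holomorphic near $0\in\CC^s\times\CC$, then there are
$\varepsilon>0$ and $N$ such that, for $|\xi|<\varepsilon$, the function
$E(\xi,\cdot)$ either vanishes identically or has at most $N$ zeros in the
disc $|\tau|<\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemCommon}]
Let $\Delta$ be the unit disc. Choose a polydisc
$P=U\times W\subset\CC^d\times\CC^k$, centered at $0$, on which $\psi$ and
$\gamma$ are holomorphic and $|\psi|<1$. Define
\[
U^*:=\{u\in U: a(u)\ne0\},\qquad
P^*:=\{(u,w)\in P: a(u)\ne0,\ d_w\psi(u,w)\neq0\}.
\]
The set $P^*$ is the complement of a proper analytic subset of $P$, so it is
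connected. It contains $U^*\times\{0\}$.

\medskip\noindent\emph{Step 1: a Stein manifold on which $\gamma$ is a
function of $(u,\psi)$.}
Let $\cS$ be the space of germs of holomorphic functions at the points of
$U^*\times\Delta$, with its sheaf topology. It is Hausdorff, and the base
point $(u,t)$ of a germ makes each of its components a Riemann domain. The
value of a germ at its base point is a holomorphic function $\Gamma$ on
$\cS$.

Near a point $x\in P^*$ the map $(u,\psi)$ is a submersion, and $\gamma$ is
locally constant on its fibers because $d_w\gamma\wedge d_w\psi=0$.
Therefore, there is a unique germ $\pi(x)\in\cS$ at $(u(x),\psi(x))$ whose
composition with $(u,\psi)$ is the germ of $\gamma$ at $x$. The map
$\pi:P^*\to\cS$ is holomorphic, and
\begin{equation}\label{pi}
u\circ\pi=u,\qquad t\circ\pi=\psi,\qquad\Gamma\circ\pi=\gamma .
\end{equation}
Let $\Omega$ be the component of $\cS$ which contains $\pi(P^*)$.

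We claim that $\Omega$ is Stein. The functions $u$, $t$, $\Gamma$ and the
derivatives of $\Gamma$ separate its points, so Theorem \ref{thmEnv} gives
an envelope $\widetilde\Omega$. If a holomorphic function $A$ on $\Omega$
omits a value $\lambda$ then so does its extension, because $1/(A-\lambda)$
extends too. Applying this to the coordinates, and then to $a(u)$, we see
that $\widetilde\Omega$ projects into $U^*\times\Delta$. Taking the germs of
the extension of $\Gamma$ thus defines a holomorphic map
$\widetilde\Omega\to\cS$, which is the identity on $\Omega$. Its image lies
in $\Omega$, by connectedness. As a map from $\widetilde\Omega$ to itself it
is then the identity, by analytic continuation, and so
$\Omega=\widetilde\Omega$.

\medskip\noindent\emph{Step 2: selecting one component of $t=0$.}
The hypersurface $Y:=\{t=0\}\subset\Omega$ is smooth, and $u:Y\to U^*$ is a
local biholomorphism with the section $u\mapsto\pi(u,0)$. The image
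\[
D:=\pi(U^*\times\{0\})
\]
of this section is open and closed in $Y$, and $u$ maps it biholomorphically
onto $U^*$. Since $U^*$ is bounded, the holomorphic form equal to
$du_1\wedge\dots\wedge du_d$ on $D$ and to $0$ on $Y\setminus D$ is square
integrable. Theorem \ref{thmOT} gives a holomorphic function $\kappa$ on
$\Omega$ such that
\begin{equation}\label{kappa}
\kappa=1\ \text{ on }D,\qquad\kappa=0\ \text{ on }Y\setminus D,\qquad
\int_\Omega|\kappa|^2\,dV<\infty ,
\end{equation}
where $dV$ is Lebesgue measure in the coordinates $(u,t)$.

\medskip\noindent\emph{Step 3: returning to a full neighborhood of $0$.}
We show that the functions
\[
G_i:=(\kappa\circ\pi)\,\partial_i\psi,\qquad i=1,\dots,k,
\]
which are defined on $P^*$, extend holomorphically to a neighborhood of $0$.
Apply Lemma \ref{lemZeros} to $\psi(u,w)-t$, with $\tau=w_i$ and with $\xi$
consisting of $u$, $t$ and the other $w_j$. Doing so for each $i$, we obtain
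a number $N$ and a polydisc $P'\subset P$ centered at $0$ such that, on each
disc in $P'$ along which only one $w_i$ varies, $\psi$ is either constant or
takes each value at most $N$ times.

Fix $i$ and the coordinates $w_j$ with $j\ne i$. Let $X$ be the open set of
the $(u,w_i)$ for which $(u,w)\in P'\cap P^*$ and $\partial_i\psi\ne0$. By
\eqref{pi}, the restriction of $\pi$ to $X$ is a local biholomorphism with
complex Jacobian determinant $\partial_i\psi$, and it is at most $N$ to one.
Changing variables, we get
\[
\int_X|G_i|^2=\int_X|\kappa\circ\pi|^2\,|\partial_i\psi|^2
\le N\int_\Omega|\kappa|^2\,dV .
\]
Since $G_i=0$ wherever $\partial_i\psi=0$, integration in the remaining
$w_j$ shows that $G_i$ is square integrable on $P'\cap P^*$. Square
integrable holomorphic functions extend across proper analytic subsets, so
$G_i$ extends to $P'$.

\medskip\noindent\emph{Step 4: the common factor.}
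Write $\psi=\chi_1\cdots\chi_s$ with the $\chi_j\in\cO$ irreducible. By (ii)
they are pairwise coprime. Let $Z_j$ be an irreducible analytic set which
represents the germ $\{\chi_j=0\}$ in a small neighborhood of $0$. Since
$\chi_j$ divides neither $a$ nor all the $\partial_i\psi$, the
Nullstellensatz shows that $Z_j\setminus P^*$ is a proper analytic subset of
$Z_j$. Hence $Z_j\cap P^*$ is connected and dense in $Z_j$. Its image under
$\pi$ lies in $Y$, and so it lies either in $D$ or in $Y\setminus D$. Let
$\chi$ be the product of the $\chi_j$ of the first kind, and write
$\psi=\chi\chi'$.

For small $u\in U^*$ the point $(u,0)$ belongs to some $Z_j$, and
$\pi(u,0)\in D$. It follows that $\chi(u,0)=0$ identically. Moreover,
$\Gamma=0$ on $D$, because $\Gamma(\pi(u,0))=\gamma(u,0)=0$. By \eqref{pi},
$\gamma$ vanishes on every $Z_j$ of the first kind, and so $\chi$ divides
$\gamma$.

\medskip\noindent\emph{Step 5: the unit.}
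The function $G_i-\chi'\partial_i\chi$ vanishes on every $Z_j\cap P^*$.
Indeed, by \eqref{kappa}, on those of the first kind we have
$G_i=\partial_i\psi=\chi'\partial_i\chi$, and on the others we have $G_i=0$
and $\chi'=0$. Since $\psi$ has no repeated factors,
\[
G_i-\chi'\partial_i\chi=\psi\beta_i\qquad\text{with }\beta_i\in\cO .
\]
At the points of $P^*$ near $0$ at which $\psi\ne0$, the form
$\beta:=\sum_i\beta_i\,dw_i$ is given by
\[
\beta=(\kappa\circ\pi)\frac{d_w\psi}{\psi}-\frac{d_w\chi}{\chi}.
\]
Locally $\kappa\circ\pi$ is a function of $(u,\psi)$. Hence $d_w\beta=0$ at
these points, and by density on a neighborhood of $0$. It follows that
$\beta=d_w\sigma$ for the holomorphic germ
$\sigma:=\int_0^1\sum_iw_i\beta_i(u,\tau w)\,d\tau$. The germ
$\theta:=\chi e^\sigma$ divides $\psi$ and $\gamma$, vanishes for $w=0$, and
satisfies
\[
d_w\theta=\frac{\theta\cdot(\kappa\circ\pi)}{\psi}\,d_w\psi
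\]
on a dense open set. Therefore $d_w\theta\wedge d_w\psi=0$, and
$\theta\in\cI$.
\end{proof}

\section{The limits of the factorization}\label{secLimits}
A jump of zero requires no function of $w$, and a jump of one requires one.
The pattern stops there.

\begin{theorem}[A jump of two]\label{thmTwo}
For every $N\ge1$ there are polynomial constraints of the form \eqref{canon}
which satisfy the Mangasarian--Fromovitz condition at $0$, whose rank jumps
by at most two, and for which there are no $C^\infty$ germs
$\varphi,\psi_1,\dots,\psi_N$ with $c=\varphi(u,\psi_1,\dots,\psi_N)$.
\end{theorem}

The examples are generalized cross products, and we analyze them with the
next lemma. Its proof, in the appendix, adapts to smooth factors the halving
argument with which Lampert and Moshkovitz \cite{LM} bound the partition
rank of the determinant.

\begin{lemma}[Factoring the determinant]\label{lemDet}
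Let $j\ge0$ and $\nu:=2^j-1$, and let $\det$ be a nonzero alternating
$(\nu+2)$-form on a real vector space $V$ of dimension $\nu+2$. Let
$A(u),B(u):V\to\R^N$ be linear maps which are $C^\infty$ functions of
$u=(u^1,\dots,u^\nu)$ near $0\in V^\nu$. If
\[
\det(u^1,\dots,u^\nu,x,x')=\langle B(u)x,A(u)x'\rangle
\]
for all such $u$ and all $x,x'\in V$, then $N\ge j+2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thmTwo}]
Take $j=N$, $\nu=2^j-1$ and $V=\R^{\nu+2}$, with standard basis $(e_i)$.
There are no equality constraints, and the variables are $u=z\in V^\nu$ and
$w\in V$. Let $z_1$ be the first scalar coordinate of $z$, and put
\[
c_i(u,w):=z_1+\det(u^1,\dots,u^\nu,w,e_i),\qquad i=1,\dots,\nu+2 .
\]
Since $\nu\ge1$, we have $D_wc(0)=0$, and all the constraints have negative
derivative at $0$ in the direction $z=(-1,\dots,-1)$, $w=0$. The matrix
$D_wc$ annihilates $u^1,\dots,u^\nu$, and is zero when these vectors are
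dependent, so its rank is at most two. If $c=\varphi(u,\psi)$ with $\psi$
taking values in $\R^N$, then the chain rule gives the identity in Lemma
\ref{lemDet} for
\[
B(u):=D_w\psi(u,0)\qquad\text{and}\qquad
A(u):=D_t\varphi(u,\psi(u,0))^{\mathrm T}.
\]
We would conclude that $N\ge N+2$.
\end{proof}

We now return to a jump of one and drop analyticity. If $k=1$ then
\eqref{factor} holds with $\psi=w$, so we assume that $k\ge2$. Given a
symmetric $k\times k$ matrix $H$, we say that a germ $c$ of class $C^2$ has
\emph{type $H$} if
\[
c(0)=0,\qquad D_wc(0)=0,\qquad\nabla^2_{ww}c_1(0)=H,\qquad
\rank D_wc\le1\ \text{ near }0 .
\]

\begin{theorem}[Smooth constraints]\label{thmSmooth}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] If $H$ has at least two positive and at least two negative
eigenvalues, then every $c$ of type $H$ and class $C^s$, $2\le s\le\infty$,
satisfies $c=\varphi(u,c_1)$ near $0$ with $\varphi$ of class $C^s$.
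\item[(b)] If $H$ is definite, then the same holds for $s=\infty$.
\item[(c)] For every other $H$ there is a $C^\infty$ germ $c=(c_1,c_2)$ of
type $H$, with $c_2$ flat at $0$, for which \eqref{factor} has no
$C^\infty$ solution $\varphi,\psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The rank condition implies that
\begin{quote}
$(*)$\quad $c$ is constant along every $C^1$ curve on which $u$ and $c_1$
are constant and $\nabla_wc_1\neq0$.
\end{quote}

(a) After a linear change of variables we have $w=(w_+,w_-,w_0)$ and
$\frac12w^{\mathrm T}Hw=|w_+|^2-|w_-|^2$, where $w_+$ and $w_-$ have at
least two coordinates each. Put $\xi:=(u,w_0)$. Choose a small $\rho>0$, and
then a small open box $\Xi$ around $\xi=0$, such that for $\xi\in\Xi$,
$|w_+|\le2\rho$ and $|w_-|\le\rho$ the function $c_1$ is strictly convex in
$w_+$, concave in $w_-$, and
\[
\bigl|\,c_1-|w_+|^2+|w_-|^2\,\bigr|<\rho^2/2 .
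\]
Fix $\xi\in\Xi$ and $|t|<\rho^2/2$. Then $c_1>t$ when $|w_+|=2\rho$, and
$c_1<t$ when $w_+=0$ and $|w_-|=\rho$. The function
$M(w_-):=\min_{|w_+|\le2\rho}c_1$ is continuous and concave. The set
\[
\mathcal T:=\{w_-:\ |w_-|\le\rho,\ M(w_-)<t\}
\]
contains the connected sphere $|w_-|=\rho$, and its complement in the ball
is convex. A point of $\mathcal T$ divides any chord through it into two
segments, one of which must lie in $\mathcal T$. Hence $\mathcal T$ is
connected.

For $w_-\in\mathcal T$, the set $\{|w_+|\le 2\rho:c_1=t\}$ is the boundary
of a convex body of dimension at least two, so it is connected, and
$\nabla_{w_+}c_1\ne0$ on it. By $(*)$, $c$ takes a single value on this set.
By $(*)$ and the Implicit Function Theorem this value is a locally constant
function of $w_-\in\mathcal T$. It is therefore constant, and we call it
$\varphi(\xi,t)$.

To see that $\varphi$ is of class $C^s$, fix $w_-$ with $|w_-|=\rho$ and a
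unit vector $v$. On the segment $w_+=\tau v$, $0\le\tau\le2\rho$, the convex
function $c_1$ equals $t$ at exactly one $\tau=\tau(\xi,t)$, at which its
derivative is positive. Thus $\tau(\xi,t)$ is of class $C^s$, and so is
$\varphi(\xi,t)$, which is the value of $c$ at this point. Letting $w_0$
vary and using $(*)$ again, we see that $\varphi$ does not depend on $w_0$.
We have shown that $c=\varphi(u,c_1)$ at all points near $0$ at which $w_+$
is not the unique minimizer in the definition of $M$. These points are
dense, and (a) follows by continuity.

(b) By the Morse Lemma with parameters, after a $C^\infty$ change of $w$
depending on $u$ we have $c_1=b(u)\pm|w|^2$. The spheres centered at $w=0$
are connected, so $(*)$ gives $c(u,w)=c(u,|w|v)$ for any unit vector $v$. In
particular $c(u,\tau v)$ is even in $\tau$, and by Whitney's theorem on even
functions \cite{W} it is a $C^\infty$ function of $(u,\tau^2)$. Now
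substitute $\tau^2=\pm(c_1-b(u))$.

(c) Replacing $H$ by $-H$ if necessary, we can assume that $H$ has either
exactly one positive eigenvalue, or none and a nontrivial kernel. After a
linear change of variables, $H$ is then the Hessian at $0$ of
\[
c_1:=w_1^{n_1}-w_2^{n_2}-\dots-w_k^{n_k}
\]
for suitable $n_i\in\{2,4\}$. Define $c_2:=\exp(-1/c_1)$ on the open set
$\{c_1>0,\ w_1>0\}$ and $c_2:=0$ elsewhere. The boundary of this set lies in
$\{c_1=0\}$, so $c_2$ is of class $C^\infty$ and flat at $0$. Its gradient
is everywhere a multiple of that of $c_1$, and $c$ has type $H$.

Suppose that \eqref{factor} holds, and set $u=0$, so that
$c=\varphi(\psi(w))$, where we can take $\psi(0)=0$. The Taylor series of
$\varphi_1'(\psi)$ divides both $\partial_1c_1$ and $\partial_2c_1$, which
are coprime monomials. Hence it is a unit and $\varphi_1'(0)\ne0$. It
follows that $\psi$, and therefore $c_2$, is a function of $c_1$ near $0$.
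However, for $\tau\ne0$ the function $c_1$ has the same value at the two
points $w=(\pm\tau,0,\dots,0)$, and $c_2$ does not.
\end{proof}

The obstruction in (c) is flat. We do not know whether Theorem \ref{thmGen}
holds for formal power series, which would show that for $C^\infty$ data
\eqref{factor} can always be solved up to a flat error.

\appendix
\section{Zeros and determinants}
Here we prove the two lemmas left from Sections \ref{secProof} and
\ref{secLimits}.

\begin{proof}[Proof of Lemma \ref{lemZeros}]
We use Bautin's classical argument. Write $E=\sum_jE_j(\xi)\tau^j$. The ring
$\CC\{\xi\}$ is Noetherian, so for some $M$ all the $E_j$ belong to the
ideal generated by $E_0,\dots,E_M$. Let $J$ be the ideal which these germs
generate in $\CC\{\xi,\tau\}$. Then $E\in J+(\tau^j)$ for every $j$, and
Krull's Intersection Theorem gives $E\in J$. Hence there are
$\varepsilon>0$ and $C$ such that
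\[
|E(\xi,\tau)|\le C\mu(\xi),\qquad \mu(\xi):=\max_{j\le M}|E_j(\xi)|,
\]
for $|\xi|<\varepsilon$ and $|\tau|<2\varepsilon$. If $\mu(\xi)=0$ then
$E(\xi,\cdot)$ vanishes identically. Otherwise $E(\xi,\cdot)/\mu(\xi)$
belongs to the family of holomorphic functions on $|\tau|<2\varepsilon$
which are bounded by $C$ and whose first $M+1$ Taylor coefficients have
maximum modulus one. This family is compact by Montel's Theorem and does not
contain $0$. By Hurwitz's Theorem, its members have a bounded number of
zeros in $|\tau|\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemDet}]
We use induction on $j$. For $j=0$ the bilinear form $\det(x,x')$ has rank
two, so $N\ge2$. Let $j\ge1$ and write $\nu=2i+1$, with $i=2^{j-1}-1$.

The left hand side of the identity is nonzero and homogeneous of degree
$2i+1$ in $u$. Therefore, the Taylor series of $A$ or that of $B$ has a
nonzero term of degree at most $i$. Such a term involves at most $i$ of the
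vectors $u^1,\dots,u^\nu$. Permuting these vectors or exchanging $x$ and
$x'$ only changes the sign of $\det$, so we can assume that
$B(u^1,\dots,u^i,0,\dots,0)$ does not vanish identically in any neighborhood
of $0$. Choose small independent vectors $v^1,\dots,v^i$ at which it is not
zero, and a vector $x_0$ outside both its kernel and the span of
$v^1,\dots,v^i$. If $v^{i+1}$ is a small nonzero multiple of $x_0$, then by
continuity
\[
B(v^1,\dots,v^{i+1},0,\dots,0)\,x_0\ne0 .
\]

Let $V'$ be a complement of the span of $v^1,\dots,v^{i+1}$. It has
dimension $i+2$, and $\det(v^1,\dots,v^{i+1},\,\cdots)$ is a nonzero
alternating $(i+2)$-form on $V'$. Consider $u=(v^1,\dots,v^{i+1},u')$, with
$u'$ near $0\in(V')^i$. The vector $b(u'):=B(u)x_0$ is not zero. It is
orthogonal to the range of $A(u)$, because $\det(u,x_0,x')=0$ for all $x'$.
Let $Q(u')$ be an $(N-1)\times N$ matrix, smooth in $u'$, whose rows are an
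orthonormal basis of $b(u')^\perp$. Then $Q^{\mathrm T}QA=A$, and
\[
\det(v^1,\dots,v^{i+1},u',x,x')
=\langle Q(u')B(u)x,\ Q(u')A(u)x'\rangle
\qquad\text{for }x,x'\in V' .
\]
The induction hypothesis gives $N-1\ge j+1$.
\end{proof}

\end{document}
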